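\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Poi}{\mathsf{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Transport inequalities from infinitesimal Boolean cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Free convolution, Boolean convolution and the Belinschi--Nica semigroup extend to infinitesimal laws when cumulants are allowed to take values in the Grassmann numbers. We ask whether an infinitesimal law has a size which none of these operations increases. For compactly supported centred laws in one variable, we consider the infinitesimal laws whose infinitesimal Boolean cumulants come from a velocity field on the Boolean L\'evy measure. We show that all three operations average these velocities.

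The integrated form of this fact concerns centred probability measures with finite variance. If the summands of a free convolution are replaced by others with the same variances, then every convex transport cost between Boolean L\'evy measures is subadditive. Moreover, the Boolean L\'evy measures of the free and of the Boolean convolution of the same summands lie within two standard deviations of each other in the $\infty$-Wasserstein distance, and the constant is optimal. In a family of convolutions indexed by non-negative matrices, these properties hold exactly for the symmetric matrices. In particular, they fail for monotone convolution.

As an application, we bound the tail of a free sum of centred variables with finite variance from both sides by the sum of the individual tails, uniformly in the number of summands. It follows that every long-tailed law with finite variance is freely subexponential.
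\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

The free convolution $\boxplus$ of Voiculescu \cite{Voi}, the Boolean convolution $\uplus$ of Speicher and Woroudi \cite{SW} and the monotone convolution $\rhd$ of Muraki \cite{Mur} describe sums of independent non-commutative random variables. The first two are linearised by the free cumulants $r_m$ and the Boolean cumulants $b_m$, respectively. They are linked by the semigroup $\bb_t(\mu)=(\mu^{\boxplus 1+t})^{\uplus\frac1{1+t}}$ of Belinschi and Nica \cite{BN}, whose value at $t=1$ is the Boolean Bercovici--Pata bijection \cite{BP}.

An infinitesimal law $\tilde\mu=\mu+\hbar\mu'$, where $\hbar^2=0$, records a law together with a first order perturbation of it. Infinitesimal free cumulants are due to F\'evrier and Nica \cite{FN}, and their Boolean and monotone analogues to Hasebe \cite{Has}. Celestino, Ebrahimi-Fard and Perales \cite{CEP} established the relations among these cumulants, and used them to study $\boxplus$, $\uplus$ and a semigroup $\tilde\bb_t$ on infinitesimal laws. Their results are algebraic. In this paper we consider the following quantitative question.

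\begin{quote}
\emph{Can the size of the perturbation $\mu'$ be measured in such a way that it is increased by none of $\boxplus$, $\uplus$ and $\tilde\bb_t$?}
\end{quote}

We work in one variable. Let $\MM$ be the set of probability measures on $\R$ with mean zero and finite variance, and write $G_\rho(z)=\int(z-x)^{-1}d\rho(x)$. The \emph{Boolean L\'evy measure} of $\mu\in\MM$ is the finite positive measure $\sigma_\mu$ determined by
\begin{equation}
\label{eq:sigma}
	K_\mu(z):=z-\frac1{G_\mu(z)}=G_{\sigma_\mu}(z),\qquad z\in\cc^+.
\end{equation}
Its mass is the variance of $\mu$. If $\mu$ has compact support, then $b_{m+2}(\mu)=\int x^m d\sigma_\mu(x)$. In that case we say that $\tilde\mu=\mu+\hbar\mu'$ has \emph{velocity} $u\in L^1(\sigma_\mu;\R)$ if its Boolean cumulants $\tilde b_m=b_m+\hbar b'_m$ satisfy $\tilde b_1=0$ and
\begin{equation}
\label{eq:velocity}
	\tilde b_{m+2}=\int\big(x+\hbar u(x)\big)^m\,d\sigma_\mu(x),\qquad m\geq0.
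\end{equation}
A velocity is unique if it exists.

It is convenient to treat all the operations at once. Given an $n\times n$ matrix $A=(a_{ij})$ with non-negative entries and $\mu_1,\dots,\mu_n\in\MM$, we define $\mu=\boxplus_A(\mu_1,\dots,\mu_n)\in\MM$ by
\begin{equation}
\label{eq:system}
	K_\mu(z)=\sum_{i=1}^nK_{\mu_i}(\omega_i),\qquad\text{where}\qquad
	\omega_i=z-\sum_{j=1}^na_{ij}K_{\mu_j}(\omega_j).
\end{equation}
The zero matrix gives Boolean convolution, the matrix $a_{ij}=1-\delta_{ij}$ gives free convolution, and the $1\times1$ matrix $(t)$ gives $\bb_t$. These matrices are symmetric, whereas monotone convolution corresponds to $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The same equations make sense for infinitesimal laws (see Subsections \ref{ssec:matrix} and \ref{ssec:Grassmann}). Throughout, $A$ has non-negative entries, $v_i$ is the variance of $\mu_i$, and $V=v_1+\dots+v_n$.

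Our first result answers the question.

\begin{theorem}
\label{thm:inf}
Let $A$ be symmetric. Let $\mu_1,\dots,\mu_n\in\MM$ have compact support, and let $\tilde\mu_i=\mu_i+\hbar\mu_i'$ have velocity $u_i$. Then $\mu+\hbar\mu'=\boxplus_A(\tilde\mu_1,\dots,\tilde\mu_n)$ has a velocity $u$, and for every convex $c\colon\R\to[0,\infty)$,
$$
	\int c(u)\,d\sigma_\mu\leq\sum_{i=1}^n\int c(u_i)\,d\sigma_{\mu_i}.
$$
\end{theorem}

Our main results are the global counterparts of this statement. For $\mu\in\MM$ of variance $v$, consider the tail and quantile functions of $\sigma_\mu$,
$$
	S_\mu(x)=\sigma_\mu((x,\infty)),\qquad Q_\mu(s)=\sup\{x:S_\mu(x)>s\},\quad 0<s<v.
$$
For $\mu,\nu\in\MM$ of the same variance $v$ and $1\leq p\leq\infty$, put $d_p(\mu,\nu)=\|Q_\nu-Q_\mu\|_{L^p(0,v)}$. This is the $p$-Wasserstein distance between $\sigma_\mu$ and $\sigma_\nu$, and it may be infinite. We call $A$ \emph{irreducible} if for all $i,j$ some power $A^m$ with $m\geq1$ has a positive $(i,j)$ entry. This holds for free convolution with $n\geq2$ and for $\bb_t$ with $t>0$.

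\begin{theorem}
\label{thm:summands}
Let $A$ be symmetric, let $\mu_i,\nu_i\in\MM$, and put $\mu=\boxplus_A(\mu_1,\dots,\mu_n)$ and $\nu=\boxplus_A(\nu_1,\dots,\nu_n)$.
\begin{enumerate}
\item If $S_{\mu_i}\leq S_{\nu_i}$ for all $i$, then $S_\mu\leq S_\nu$.
\item If $\mu_i$ and $\nu_i$ have the same variance $v_i$ for all $i$, then for every convex $c\colon\R\to[0,\infty)$,
\begin{equation}
\label{eq:convex}
	\int_0^Vc(Q_\nu-Q_\mu)\,ds\leq\sum_{i=1}^n\int_0^{v_i}c(Q_{\nu_i}-Q_{\mu_i})\,ds.
\end{equation}
In particular,
\begin{equation}
\label{eq:dp}
	d_p(\mu,\nu)^p\leq\sum_{i=1}^nd_p(\mu_i,\nu_i)^p\quad(1\leq p<\infty),
	\qquad d_\infty(\mu,\nu)\leq\max_id_\infty(\mu_i,\nu_i).
\end{equation}
\item Assume in addition that $A$ is irreducible, all $v_i>0$, $c$ is strictly convex, and the right-hand side of \eqref{eq:convex} is finite. Then equality holds in \eqref{eq:convex} if and only if there is $h\in\R$ such that every $\sigma_{\nu_i}$ is the translate of $\sigma_{\mu_i}$ by $h$.
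\end{enumerate}
\end{theorem}

One may also keep the summands and change the convolution.

\begin{theorem}
\label{thm:matrix}
Let $A$ and $C$ be symmetric with non-negative entries, those of $C$ being at most $\gamma$. Then for all $\mu_1,\dots,\mu_n\in\MM$,
$$
	d_\infty\big(\boxplus_{A+C}(\mu_1,\dots,\mu_n),\ \boxplus_A(\mu_1,\dots,\mu_n)\big)\leq2\sqrt{\gamma V}.
$$
In particular,
\begin{equation}
\label{eq:freeBoolean}
	d_\infty(\mu_1\boxplus\dots\boxplus\mu_n,\ \mu_1\uplus\dots\uplus\mu_n)\leq2\sqrt V,
\end{equation}
and no constant smaller than $2$ works in \eqref{eq:freeBoolean} for all $n$.
\end{theorem}

Thus $\sigma_{\mu_1\boxplus\dots\boxplus\mu_n}$ is obtained from $\sigma_{\mu_1}+\dots+\sigma_{\mu_n}$ by moving no mass further than $2\sqrt V$, even when the supports are unbounded. The next theorem shows that symmetry is the exact condition for these results.

\begin{theorem}
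\label{thm:converse}
For a matrix $A$ with non-negative entries, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is symmetric.
\item[(b)] $\boxplus_A$ maps infinitesimal laws having a velocity to infinitesimal laws having a velocity.
\item[(c)] Part 1 of Theorem \ref{thm:summands} holds for $\boxplus_A$.
\item[(d)] For some $p\in[1,\infty]$, the inequality for $d_p$ in \eqref{eq:dp} holds for all $\mu_i,\nu_i\in\MM$ with matching variances.
\item[(e)] There is $M<\infty$ with $d_\infty(\boxplus_A(\mu_1,\dots,\mu_n),\mu_1\uplus\dots\uplus\mu_n)\leq M\sqrt V$ for all $\mu_i\in\MM$.
\end{enumerate}
\end{theorem}

As an application we obtain a statement about the laws themselves. It says that a free sum is large essentially when one of its terms is, with no regularity assumption on the tails. Write $\overline\mu(x)=\mu((x,\infty))$.

\begin{theorem}
\label{thm:tails}
Let $\mu_1,\dots,\mu_n\in\MM$ have total variance $V=1$. Let $\mu$ be their free or their Boolean convolution, or more generally $\boxplus_A(\mu_1,\dots,\mu_n)$ for a symmetric $A$ with entries in $[0,1]$. Then for all $x\geq3$,
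\begin{equation}
\label{eq:tails}
	\overline\mu(x+3)\leq\Big(1+\frac4x\Big)^2\sum_{i=1}^n\overline{\mu_i}(x),
	\qquad
	\sum_{i=1}^n\overline{\mu_i}(x+3)\leq\Big(1+\frac4x\Big)^2\,\overline\mu(x).
\end{equation}
Consequently, let $\nu$ be a probability measure with finite variance which is long-tailed, that is, $\overline\nu>0$ and $\overline\nu(x+1)/\overline\nu(x)\to1$ as $x\to\infty$. Then $\overline{\nu^{\boxplus n}}(x)\sim n\,\overline\nu(x)$ for every $n\geq1$.
\end{theorem}

Let us describe the closest earlier work. Bercovici and Voiculescu \cite{BV} showed that free convolution preserves the stochastic order of the laws themselves. The results of Biane and Voiculescu \cite{BiV} bound the Wasserstein distance between two free convolutions by the sum of the distances between the summands. See \cite{JV} for recent Wasserstein estimates for infinitely divisible laws. By comparison, \eqref{eq:dp} concerns Boolean L\'evy measures and gives an $\ell^p$-sum for every $p$, so that for $p=\infty$ the errors do not accumulate at all. For $\mu$ of variance one, Belinschi and Nica \cite{BN} identified $\sigma_{\bb_t(\mu)}$ with the free convolution of $\sigma_\mu$ and a semicircle law. Hence for $n=1$ the inequalities in Theorems \ref{thm:summands} and \ref{thm:matrix} are essentially known. To our knowledge they are new for the free convolution of distinct laws.

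Our starting point, Proposition \ref{prop:chain}, extends to $\boxplus_A$ the infinitesimal subordination formula of Belinschi and Shlyakhtenko \cite{BS}. We combine it with Biane's Markov kernels \cite{Bia}. The passage from an $L^1$ estimate and translation invariance to all convex costs is a device from non-linear analysis \cite{BrS,CT}.

The relation $\overline{\nu^{\boxplus n}}\sim n\overline\nu$ is called free subexponentiality. Hazra and Maulik \cite{HM} proved it for regularly varying tails on the half-line, and Chakraborty and Hazra \cite{CH} proved the Boolean analogue. Their theorems allow infinite variance, which ours does not. On the other hand, Theorem \ref{thm:tails} covers, for instance, the log-normal law and the heavy-tailed Weibull laws. Comparisons of norms of free sums with norms of disjoint sums, up to multiplicative constants, are given in \cite{JPX,SZ}.

\smallskip

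The paper has five further sections. Section \ref{sec:prelim} recalls the relevant transforms and constructs $\boxplus_A$. In Section \ref{sec:velocities} we prove Theorem \ref{thm:inf} and derive the variation formula on which the global results rest. Section \ref{sec:transport} contains the proofs of Theorems \ref{thm:summands} and \ref{thm:matrix}, and Section \ref{sec:nonsym} that of Theorem \ref{thm:converse}. The application to tails is in Section \ref{sec:tails}. Standard facts on Cauchy transforms and quantiles are gathered in Appendix \ref{sec:appendix}.


\section{Preliminaries}
\label{sec:prelim}

A prime always denotes the coefficient of $\hbar$. Ordinary derivatives are written $\partial_z$, $\partial_t$, and so on.

\subsection{Transforms and cumulants}
\label{ssec:transforms}

By \cite{Maa}, Equation \eqref{eq:sigma} defines a bijection $\mu\mapsto\sigma_\mu$ from $\MM$ onto the set of finite positive measures on $\R$, and $\sigma_\mu(\R)$ is the variance of $\mu$. The measure $\mu$ has compact support if and only if $\sigma_\mu$ does. Boolean convolution adds the measures $\sigma_\mu$. Monotone convolution composes the functions $z-K_\mu(z)$. Free convolution adds the Voiculescu transforms $\phi_\mu$, which are characterised by
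\begin{equation}
\label{eq:phi}
	K_\mu(z)=\phi_\mu\big(z-K_\mu(z)\big)
\end{equation}
for large $z$ in a cone around the positive imaginary axis \cite{BV}. For compactly supported $\mu$ we have $K_\mu(z)=\sum_mb_mz^{1-m}$ and $\phi_\mu(z)=\sum_mr_mz^{1-m}$. Then \eqref{eq:phi} is the generating series form of the relation between Boolean and free cumulants.

\subsection{The convolution associated to a matrix}
\label{ssec:matrix}

Fix $A$ and $\mu_1,\dots,\mu_n\in\MM$. In this subsection $A$ need not be symmetric.

\begin{notation}
\label{not:k}
Let $z\in\cc^+$, and let $\omega\in(\cc^+)^n$ solve the system on the right of \eqref{eq:system}. We write
$$
	k_j=K_{\mu_j}(\omega_j),\qquad q_j=-\im k_j,\qquad D=\operatorname{diag}\big((\partial_zK_{\mu_j})(\omega_j)\big).
$$
With column vectors, the system reads $\omega+Ak=z\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$.
\end{notation}

We have $q_j=\im\omega_j\int|\omega_j-x|^{-2}d\sigma_{\mu_j}(x)\geq0$. Taking imaginary parts in the system, and using the Cauchy--Schwarz inequality, we get
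\begin{equation}
\label{eq:basic}
	\im\omega_j=\im z+(Aq)_j,\qquad |k_j|^2\,\im\omega_j\leq v_jq_j.
\end{equation}

\begin{lemma}
\label{lem:solution}
For each $z\in\cc^+$ there is a unique solution $\omega(z)\in(\cc^+)^n$. It satisfies
\begin{equation}
\label{eq:omegabound}
	\im\omega_i\geq\im z,\qquad|\omega_i-z|\leq\frac1{\im z}\sum_ja_{ij}v_j,
\end{equation}
and $I+AD$ is invertible. The solution is analytic in $z$. If $A$ and the $\sigma_{\mu_j}$ depend affinely on $t\in[0,1]$, then it is smooth in $(z,t)$. If the $\mu_j$ have compact support, then the $k_j$ extend analytically to a neighbourhood of infinity, with real Laurent coefficients.
\end{lemma}

\begin{proof}
The map $\omega\mapsto z\mathbf 1-Ak$ sends the compact convex set defined by \eqref{eq:omegabound} into itself. Hence it has a fixed point there.

Let $\omega$ and $\hat\omega$ be two solutions, possibly equal. Put $w_j=(\im\omega_j\im\hat\omega_j)^{1/2}$, and let $E$ be the diagonal matrix with entries
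$$
	e_j=-\int\frac{d\sigma_{\mu_j}(x)}{(\omega_j-x)(\hat\omega_j-x)}.
$$
Two applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:basic}, give
$$
	\sum_ja_{ij}|e_j|w_j\leq\sum_ja_{ij}(q_j\hat q_j)^{1/2}\leq\big((Aq)_i(A\hat q)_i\big)^{1/2}<w_i.
$$
So $AE$ is a strict contraction for the norm $\max_i|\xi_i|/w_i$, and $I+AE$ is invertible. Since $(I+AE)(\omega-\hat\omega)=0$, the solution is unique. For $\hat\omega=\omega$ we have $E=D$.

The matrix $I+AD$ is the Jacobian of the system, so the regularity in $z$ and $t$ follows from the implicit function theorem and uniqueness. For the last assertion, apply the implicit function theorem at $\zeta=1/z=0$, $k=0$ to the equations $k_j=\int\zeta\,[1-\zeta(x+(Ak)_j)]^{-1}d\sigma_{\mu_j}(x)$. For $z=iy$ with $y$ large, the resulting $\omega$ lies in $(\cc^+)^n$, so it is the solution found above.
\end{proof}

By \eqref{eq:omegabound} and fact (C1) in the Appendix, for every finite positive measure $\rho$,
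\begin{equation}
\label{eq:mass}
	G_\rho\circ\omega_i\ \text{ is the Cauchy transform of a positive measure of mass }\rho(\R).
\end{equation}
This justifies the following definition.

\begin{definition}
We denote by $\boxplus_A(\mu_1,\dots,\mu_n)$ the measure $\mu\in\MM$ with $K_\mu=k_1+\dots+k_n$. It has variance $V$, and it has compact support if the $\mu_i$ do.
\end{definition}

\begin{remark}
\label{rem:examples}
We check the examples given in the introduction. The case $A=0$ is clear. By \eqref{eq:phi} we have $k_i=\phi_{\mu_i}(\omega_i-k_i)$ for $z=iy$ with $y$ large. If $a_{ij}=1-\delta_{ij}$, then $\omega_i-k_i=z-K_\mu(z)$ for all $i$, whence $\phi_\mu=\sum_i\phi_{\mu_i}$. If $A=(t)$, then $k_1=\phi_{\mu_1}(z-(1+t)k_1)$. This says that $(1+t)k_1$ is the $K$-transform of $\mu_1^{\boxplus1+t}$, so $\mu=\bb_t(\mu_1)$. Finally, if $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, then $\omega_1=z-K_{\mu_2}(z)$ and $z-K_\mu(z)=\omega_1-K_{\mu_1}(\omega_1)$, so $\mu=\mu_1\rhd\mu_2$. When $A$ is the adjacency matrix of a directed graph without loops, $\boxplus_A$ is one of the convolutions of Jekel and Liu \cite{JL}.
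\end{remark}

\begin{remark}
\label{rem:translation}
If all the $\sigma_{\mu_i}$ are translated by the same $h\in\R$, then the functions $\omega_i(z-h)+h$ solve the new system. Hence $\sigma_\mu$ is also translated by $h$.
\end{remark}


\section{Velocities of infinitesimal laws}
\label{sec:velocities}

\subsection{Extension to the Grassmann numbers}
\label{ssec:Grassmann}

Let $\GG=\cc[\hbar]/(\hbar^2)$. An infinitesimal law in one variable is a unital $\cc$-linear map $\tilde\mu=\mu+\hbar\mu'\colon\cc[x]\to\GG$. We only consider those with $\tilde\mu(x)=0$. They are parametrised by the series
$$
	\tilde K=K+\hbar K'=\sum_{m\geq2}\tilde b_mz^{1-m}\in z^{-1}\GG[[z^{-1}]].
$$
Given such series $\tilde K_1,\dots,\tilde K_n$, the system \eqref{eq:system} determines recursively a unique solution with $\tilde\omega_i\in z+z^{-1}\GG[[z^{-1}]]$. We define $\boxplus_A(\tilde\mu_1,\dots,\tilde\mu_n)$ by $\tilde K=\sum_i\tilde K_i(\tilde\omega_i)$. The relation between Boolean and free cumulants, and hence \eqref{eq:phi}, holds over $\GG$ by \cite{CEP}. The computations of Remark \ref{rem:examples} therefore show that we recover the operations $\uplus$, $\boxplus$ and $\tilde\bb_t$ of \cite{CEP}.

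\begin{proposition}
\label{prop:chain}
If $A$ is symmetric, then
\begin{equation}
\label{eq:chain}
	K'=\sum_{i=1}^nK_i'(\omega_i)\,\partial_z\omega_i.
\end{equation}
\end{proposition}

\begin{proof}
Let $g$ be the vector with entries $K_i'(\omega_i)$. The coefficients of $\hbar$ in the system give $k'=g+D\omega'$ and $\omega'=-Ak'$, so $(I+DA)k'=g$. Differentiating the system in $z$ gives $(I+AD)\partial_z\omega=\mathbf 1$. As $A$ is symmetric, $(I+AD)^T=I+DA$. Hence
$$
	K'=\mathbf 1^Tk'=(\partial_z\omega)^T(I+DA)k'=(\partial_z\omega)^Tg.\qedhere
$$
\end{proof}

\begin{remark}
For free convolution we have $G_{\mu_i}(\omega_i)=G_\mu$. Multiplying \eqref{eq:chain} by $G_\mu^2$ then gives the formula of \cite{BS} for the Cauchy transform of $\mu'$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
Condition \eqref{eq:velocity} says that $K'=-\partial_zG_{u\sigma_\mu}$ near infinity. Applying this to each $\tilde\mu_i$, we obtain from \eqref{eq:chain} that
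\begin{equation}
\label{eq:flux}
	K'=-\partial_z\sum_iG_{u_i\sigma_{\mu_i}}\circ\omega_i.
\end{equation}
By \eqref{eq:mass}, for $x\in\R$ the function $1/(\omega_i-x)$ is the Cauchy transform of a probability measure $\Pi_i(x,\cdot)$, which depends weakly continuously on $x$. Let $\Theta$ be the finite measure on triples $(i,x,y)\in\{1,\dots,n\}\times\R^2$ given by $\sigma_{\mu_i}(dx)\Pi_i(x,dy)$. Its $y$-marginal has Cauchy transform $\sum_ik_i$, so it equals $\sigma_\mu$.

Let $u(y)$ be the conditional expectation of $u_i(x)$ given $y$ under $\Theta$. Then $u\in L^1(\sigma_\mu)$ and
$$
	G_{u\sigma_\mu}(z)=\int\frac{u_i(x)}{z-y}\,d\Theta(i,x,y)=\sum_iG_{u_i\sigma_{\mu_i}}(\omega_i(z)).
$$
By \eqref{eq:flux}, $u$ is a velocity for $\mu+\hbar\mu'$. The inequality is Jensen's inequality for conditional expectations.
\end{proof}

\subsection{A variation formula}
\label{ssec:variation}

Equation \eqref{eq:chain} says that primitives of infinitesimal Boolean cumulant series are simply composed with the $\omega_i$. We need a version of this which requires only finite variance and which allows $A$ to vary.

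\begin{notation}
Let $\Poi f$ be the Poisson extension to $\cc^+$ of a bounded function $f$. For $\mu\in\MM$ we put
$$
	U_\mu(z)=\Poi S_\mu(z)=\frac1\pi\int\arg(z-x)\,d\sigma_\mu(x).
$$
Thus $\pi U_\mu=\im\Psi_\mu$, where $\Psi_\mu(z)=\int[\log(z-x)-\frac12\log(1+x^2)]\,d\sigma_\mu(x)$ is a primitive of $K_\mu$.
\end{notation}

\begin{proposition}
\label{prop:variation}
Let $A$ and $C$ be symmetric with non-negative entries, and let $\mu_i,\nu_i\in\MM$. For $t\in[0,1]$, define $\mu_i^t$ by $\sigma_{\mu_i^t}=(1-t)\sigma_{\mu_i}+t\sigma_{\nu_i}$. Let $\mu^t=\boxplus_{A+tC}(\mu_1^t,\dots,\mu_n^t)$, with associated vectors $\omega^t$ and $k=k^t$. Then on $\cc^+$,
\begin{equation}
\label{eq:variation}
	\partial_tU_{\mu^t}=\sum_{i=1}^n(U_{\nu_i}-U_{\mu_i})\circ\omega_i^t-\frac1{2\pi}\im(k^TCk).
\end{equation}
\end{proposition}

\begin{proof}
Write $A_t=A+tC$, and consider
$$
	\Gamma(z,t)=\sum_i\Psi_{\mu_i^t}(\omega_i^t)+\tfrac12\,k^TA_tk.
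$$
Since $A_t$ is symmetric and $\omega^t+A_tk=z\mathbf 1$, we have $\partial_z\Gamma=k^T(\partial_z\omega^t+A_t\partial_zk)=K_{\mu^t}$. So $\im\Gamma-\pi U_{\mu^t}$ does not depend on $z$. By \eqref{eq:omegabound}, both terms tend to $\frac\pi2\sum_i\sigma_{\mu_i^t}(\R)$ as $z=iy\to\infty$. Therefore $\im\Gamma=\pi U_{\mu^t}$.

Next, differentiating the system in $t$ gives $\partial_t\omega^t+A_t\partial_tk=-Ck$. Hence
\begin{align*}
	\partial_t\Gamma
	&=\sum_i(\Psi_{\nu_i}-\Psi_{\mu_i})(\omega_i^t)+k^T(\partial_t\omega^t+A_t\partial_tk)+\tfrac12k^TCk\\
	&=\sum_i(\Psi_{\nu_i}-\Psi_{\mu_i})(\omega_i^t)-\tfrac12k^TCk.
\end{align*}
Taking imaginary parts yields \eqref{eq:variation}.
\end{proof}


\section{Transport inequalities}
\label{sec:transport}

\subsection{Changing the summands}
\label{ssec:summands}

In this subsection we use the notation of Proposition \ref{prop:variation} with $C=0$. The following lemma is needed only for the cases of equality.

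\begin{lemma}
\label{lem:bulk}
Let $A$ be symmetric and irreducible, and let all $v_i>0$. Then there are $x_0\in\R$, $\varepsilon>0$ and a compact set $Z\subset\cc^+$ such that $\omega_i^t(z)\in Z$ for all $i$, all $0\leq t<\varepsilon$ and all $z\in\cc^+$ with $|z-x_0|<\varepsilon$.
\end{lemma}

\begin{proof}
We first work at $t=0$. Choose $i$ and $j$, possibly equal, with $a_{ij}>0$. By \eqref{eq:basic},
$$
	a_{ij}q_j|k_i|^2\leq v_iq_i\qquad\text{and}\qquad a_{ij}q_i|k_j|^2\leq v_jq_j.
$$
As $q_i,q_j>0$, it follows that $k_ik_j$ is bounded on $\cc^+$. It is not constant, because $k_ik_j\sim v_iv_j/z^2$ along the imaginary axis. By (C2), its boundary values are therefore non-real on a set $\Sigma\subset\R$ of positive Lebesgue measure. After removing a null set, all the $k_l$ have finite non-tangential limits on $\Sigma$.

Let $x\in\Sigma$. Then $\im k_l(x)<0$ for $l=i$ or $l=j$. Whenever $\im k_l(x)<0$ and $a_{ml}>0$, Equation \eqref{eq:basic} gives $\omega_m(x)\in\cc^+$, and then $\im k_m(x)=\im K_{\mu_m}(\omega_m(x))<0$. By irreducibility, $\omega(x)\in(\cc^+)^n$.

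The analytic function $\det(I+AD)$ has no zeros in $\cc^+$, and it has non-tangential limits on $\Sigma$. By (C3), the limit is non-zero at some $x_0\in\Sigma$. So the implicit function theorem applies to the system at $z=x_0$, $t=0$, $\omega=\omega(x_0)$. It provides a continuous solution with values in $(\cc^+)^n$ for $(z,t)$ near $(x_0,0)$. For $z\in\cc^+$ and $t\geq0$, this solution is $\omega^t(z)$ by uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:summands}]
Let $f_i=S_{\nu_i}-S_{\mu_i}$, with positive and negative parts $f_i^\pm$, and put
$$
	Y^\pm(z)=\int_0^1\sum_i(\Poi f_i^\pm)(\omega_i^t(z))\,dt.
$$
These are bounded non-negative harmonic functions on $\cc^+$. By Proposition \ref{prop:variation}, $U_\nu-U_\mu=Y^+-Y^-$. Passing to boundary values,
\begin{equation}
\label{eq:Y}
	S_\nu(x)-S_\mu(x)=Y^+(x)-Y^-(x)\qquad\text{for almost every }x\in\R.
\end{equation}

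\emph{Part 1.} Here $Y^-=0$, so the claim follows from \eqref{eq:Y} and right continuity.

\emph{Part 2.} Suppose that all the $f_i^+$ are integrable. We have $\Poi f_i^+=-\frac1\pi\im G_{f_i^+dx}$. By \eqref{eq:mass}, $(\Poi f_i^+)\circ\omega_i^t$ is then the Poisson integral of a positive measure of mass $\int f_i^+dx$. Hence $\int Y^+(x+iy)\,dx=\sum_i\int f_i^+dx$ for every $y>0$. Equation \eqref{eq:Y} and Fatou's lemma give
\begin{equation}
\label{eq:L1}
	\int(S_\nu-S_\mu)_+\,dx\leq\int Y^+\,dx\leq\sum_i\int(S_{\nu_i}-S_{\mu_i})_+\,dx.
\end{equation}
This holds trivially if some $f_i^+$ is not integrable.

Write $\Delta=Q_\nu-Q_\mu$ and $\Delta_i=Q_{\nu_i}-Q_{\mu_i}$. We apply \eqref{eq:L1} after translating all the $\sigma_{\mu_i}$ by $h$. By Remark \ref{rem:translation}, this adds $h$ to $Q_\mu$ as well as to each $Q_{\mu_i}$. Using identity \eqref{eq:area}, and then exchanging the roles of $\mu_i$ and $\nu_i$, we obtain for all $h\in\R$
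\begin{equation}
\label{eq:stoploss}
	\int_0^V(\Delta-h)_+\leq\sum_i\int_0^{v_i}(\Delta_i-h)_+,
	\qquad
	\int_0^V(h-\Delta)_+\leq\sum_i\int_0^{v_i}(h-\Delta_i)_+.
\end{equation}
Integrate these inequalities against the measures $\alpha$ and $\beta$ in the representation \eqref{eq:convexrep} of $c$. Since $V=\sum_iv_i$, the constant terms agree, and \eqref{eq:convex} follows. The choice $c(x)=|x|^p$ gives \eqref{eq:dp} for finite $p$. For $p=\infty$, take $c(x)=(|x|-\max_i\|\Delta_i\|_\infty)_+$ when the maximum is finite.

\emph{Part 3.} If all the $\Delta_i$ are equal to one constant, then equality holds by Remark \ref{rem:translation}. Otherwise the open interval
$$
	J=\big(\min_i\operatorname{ess\,inf}\Delta_i,\ \max_i\operatorname{ess\,sup}\Delta_i\big)
$$
is non-empty. We claim that for $h\in J$ each inequality in \eqref{eq:stoploss} is strict if its right-hand side is finite. This suffices. Indeed, $\alpha+\beta$ charges $J$ because $c$ is strictly convex, and the two right-hand sides are finite $\alpha$-almost everywhere and $\beta$-almost everywhere, respectively.

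By translation and symmetry, we need only consider the first inequality with $h=0\in J$. By \eqref{eq:area}, some $f_i^+$ and some $f_j^-$ are then non-zero on sets of positive measure. Their Poisson extensions are bounded below by a positive constant on the compact set $Z$ of Lemma \ref{lem:bulk}. Hence there is $\delta>0$ such that $Y^\pm\geq\delta$ almost everywhere on $(x_0-\varepsilon,x_0+\varepsilon)$. On this interval $(Y^+-Y^-)_+\leq Y^+-\delta$, so the first inequality in \eqref{eq:L1} is strict.
\end{proof}

\begin{remark}
Let $\mathsf D_\theta$ denote dilation by $\theta>0$. Then $\sigma_{\mathsf D_\theta\mu}=\theta^2\mathsf D_\theta\sigma_\mu$, so $d_p$ is homogeneous of degree $1+2/p$. Let $\mu\in\MM$ have variance one, let $\mathsf s$ be the standard semicircle law, and let $\theta_i>0$ satisfy $\sum_i\theta_i^2=1$. For $1\leq p<\infty$, \eqref{eq:dp} gives the central limit estimate
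$$
	d_p(\mathsf D_{\theta_1}\mu\boxplus\dots\boxplus\mathsf D_{\theta_n}\mu,\ \mathsf s)\leq\Big(\sum_i\theta_i^{p+2}\Big)^{1/p}d_p(\mu,\mathsf s).
$$
For equal weights the factor is $n^{-1/2}$, and equality holds when $\sigma_\mu$ is a translate of $\sigma_{\mathsf s}=\mathsf s$. The same inequality holds for $\uplus$, with the symmetric Bernoulli law in place of $\mathsf s$.
\end{remark}

\subsection{Changing the convolution}
\label{ssec:changeA}

We now use Proposition \ref{prop:variation} with $\nu_i=\mu_i$, so that only the last term of \eqref{eq:variation} remains.

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Fix $y>0$ and write $U(x,t)=U_{\mu^t}(x+iy)$. By \eqref{eq:variation}, the symmetry of $C$ and the identity $\pi\partial_xU=\im K_{\mu^t}$,
$$
	\pi\,\partial_tU=\sum_j(\re k_j)(Cq)_j,\qquad\pi\,\partial_xU=-\sum_jq_j.
$$
Apply \eqref{eq:basic} to the matrix $A+tC$. It gives $\im\omega_j^t\geq t(Cq)_j$, and hence $t|k_j|^2(Cq)_j\leq v_jq_j$. Therefore, for $t>0$,
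$$
	\pi|\partial_tU|\leq\sum_j\Big(\frac{v_jq_j(Cq)_j}t\Big)^{1/2}
	\leq\Big(\frac{V\,q^TCq}t\Big)^{1/2}
	\leq\Big(\frac{\gamma V}t\Big)^{1/2}\sum_jq_j.
$$
In other words, $|\partial_tU|\leq-\sqrt{\gamma V/t}\;\partial_xU$. It follows that $U(x+2\sqrt{\gamma Vt},t)$ is non-increasing in $t$, and that $U(x-2\sqrt{\gamma Vt},t)$ is non-decreasing in $t$. Compare $t=0$ with $t=1$ and let $y\to0$. This yields
$$
	S_{\mu^1}\big(x+2\sqrt{\gamma V}\big)\leq S_{\mu^0}(x)\leq S_{\mu^1}\big(x-2\sqrt{\gamma V}\big)
$$
for almost every $x$, and then for all $x$ by right continuity. Hence $|Q_{\mu^1}-Q_{\mu^0}|\leq2\sqrt{\gamma V}$. Inequality \eqref{eq:freeBoolean} is the case $A=0$, $c_{ij}=1-\delta_{ij}$.

For optimality, let $\sigma_{\mu_i}=\frac1n\delta_0$, so that $V=1$ and the Boolean convolution has L\'evy measure $\delta_0$. For the free convolution $\mu$, the system \eqref{eq:system} reduces to $K_\mu=1/(z-(1-\frac1n)K_\mu)$. So $\sigma_\mu$ is the semicircle law of variance $1-\frac1n$, and the distance is $2\sqrt{1-1/n}$.
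\end{proof}

The variation formula also shows that increasing the matrix spreads the L\'evy measure out. This leads to two-sided inequalities for Boolean cumulants.

\begin{corollary}
\label{cor:cumulants}
In the setting of Theorem \ref{thm:matrix}, let the $\mu_i$ have compact support, and put $\mu^t=\boxplus_{A+tC}(\mu_1,\dots,\mu_n)$. Then $\int f\,d\sigma_{\mu^0}\leq\int f\,d\sigma_{\mu^1}$ for every convex $f\colon\R\to\R$. In particular, for even $m\geq2$,
$$
	0\leq b_{m+2}(\mu_1\boxplus\dots\boxplus\mu_n)^{1/m}-\Big(\sum_ib_{m+2}(\mu_i)\Big)^{1/m}\leq2V^{1/2+1/m}.
$$
\end{corollary}

\begin{proof}
By \eqref{eq:mass}, $k_i^t=G_{\rho_i^t}$ for positive measures $\rho_i^t$ of mass $v_i$, which depend weakly continuously on $t$. Let $\lambda_{r,s}$ be the uniform probability measure on the segment with endpoints $r$ and $s$. Then $\partial_zG_{\lambda_{r,s}}=-1/((z-r)(z-s))$. Define the finite positive measure
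$$
	\tau=\frac12\sum_{i,j}c_{ij}\int_0^1\!\!\iint\lambda_{r,s}\,d\rho_i^t(r)\,d\rho_j^t(s)\,dt.
$$
Integrating \eqref{eq:variation} gives $U_{\mu^1}-U_{\mu^0}=\frac1\pi\im\partial_zG_\tau$. On the boundary this reads $S_{\mu^1}-S_{\mu^0}=-\partial_x\tau$ in the sense of distributions. The left-hand side has compact support and $\tau$ is finite, so $\tau$ has compact support. Thus $\int f\,d(\sigma_{\mu^1}-\sigma_{\mu^0})=\int\partial_x^2f\,d\tau$ for smooth $f$, and the first claim follows by approximation.

Taking $f(x)=x^m$ gives the lower bound. The upper bound follows from \eqref{eq:freeBoolean}, since $b_{m+2}(\mu)^{1/m}=\|Q_\mu\|_{L^m(0,V)}$.
\end{proof}

\begin{remark}
A comparison of a similar flavour between free and classical convolution, also governed by a positive measure, is due to Hein\"avaara \cite{Hei}.
\end{remark}


\section{Monotone and other non-symmetric convolutions}
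\label{sec:nonsym}

When $A$ is not symmetric, mass can jump across a gap in the support of the L\'evy measure. This already happens for laws with two atoms.

\begin{lemma}
\label{lem:jump}
Let $n\geq2$, let $a>0$ bound the entries of $A$, and put $R=4\sqrt a$. For $L>2R$, let $\sigma_{\mu_1}=\delta_L$, $\sigma_{\mu_2}=\delta_0$ and $\sigma_{\mu_i}=0$ for $i>2$, and let $\mu=\boxplus_A(\mu_1,\dots,\mu_n)$. Then $K_\mu$ extends to $\{|z|>R,\ |z-L|>R\}$, analytically in $(z,L)$, and $\sigma_\mu$ is supported in $[-R,R]\cup[L-R,L+R]$. The mass $m(L)$ of the second interval is analytic in $L$, and
$$
	m(L)=1+\frac{a_{21}-a_{12}}{L^2}+O(L^{-4}),\qquad L\to\infty.
$$
Moreover, $\int x\,d\sigma_\mu(x)=L$.
\end{lemma}

\begin{proof}
We have $k_i=0$ for $i>2$, and the system becomes
$$
	k_1=\frac1{z-L-(Ak)_1},\qquad k_2=\frac1{z-(Ak)_2}.
$$
Let $|z|>R$ and $|z-L|>R$. On the bidisc $|k_1|,|k_2|\leq2/R$ we have $|(Ak)_i|\leq R/4$. The right-hand sides therefore map this bidisc into itself, with Lipschitz constant at most $2/9$ for the maximum norm. The fixed point is analytic in $(z,L)$ and real for real $z$. For $z\in\cc^+$, the iterates starting at $k=0$ have non-positive imaginary parts, so the fixed point is the solution of Lemma \ref{lem:solution}. This proves the assertion on the support, and shows that
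\begin{equation}
\label{eq:m}
	m(L)=\frac1{2\pi i}\oint_{|z-L|=L/2}K_\mu(z)\,dz.
\end{equation}
Put $g_1=1/(z-L)$ and $g_2=1/z$. On the contour, $k_i=g_i+g_i^2(a_{i1}g_1+a_{i2}g_2)+O(L^{-5})$. The only non-zero residues at $L$ come from $g_1$, $g_1^2g_2$ and $g_2^2g_1$. They are $1$, $-L^{-2}$ and $L^{-2}$, which gives the expansion of $m$. Finally, for fixed $L$ we have $K_\mu=g_1+g_2+O(z^{-3})$ as $z\to\infty$, which gives the first moment.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
By Theorems \ref{thm:inf}, \ref{thm:summands} and \ref{thm:matrix}, (a) implies the other statements. Suppose that $A$ is not symmetric, say $a_{12}\neq a_{21}$, and use the measures of Lemma \ref{lem:jump}.

For large $L$ we have $m(L)\neq1$, while the Boolean convolution has L\'evy measure $\delta_0+\delta_L$. Its $d_\infty$-distance from $\mu$ is then at least $L-R$, although $V=2$. So (e) fails.

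Since $m$ is not constant, we can now fix $L>2R+2$ with $\partial_Lm(L)\neq0$. Give $\mu_1$ the velocity $1$ and the other summands the velocity $0$. This amounts to replacing $L$ by $L+\hbar$, so $K'=\partial_LK_\mu$ near infinity. If the resulting law had a velocity $u$, then $\partial_LK_\mu=-\partial_zG_{u\sigma_\mu}$ on the connected domain of Lemma \ref{lem:jump}. By \eqref{eq:m} this would force $\partial_Lm(L)=0$. So (b) fails.

Next, let $\eta\in(0,1)$ be small. Moving the atom of $\sigma_{\mu_1}$ to the right by $\eta$ changes $S_\mu(L/2)=m(L)$ into $m(L+\eta)$. By Remark \ref{rem:translation}, moving instead the atom of $\sigma_{\mu_2}$ to the right by $\eta$ changes it into $m(L-\eta)$. Hence one of these two moves produces a convolution $\nu$ with
$$
	S_\nu(L/2)\leq S_\mu(L/2)-\kappa\eta,\qquad\kappa=\tfrac12|\partial_Lm(L)|>0.
$$
So (c) fails.

Both $\sigma_\mu$ and $\sigma_\nu$ vanish on $(R+1,L-R)$, an interval of length greater than one which contains $L/2$. Therefore $Q_\nu-Q_\mu\leq-1$ on a set of measure at least $\kappa\eta$. For small $\eta$, this gives $d_\infty(\mu,\nu)>\eta$, and also $d_p(\mu,\nu)^p\geq\kappa\eta>\eta^p$ for any given $1<p<\infty$. Finally, the first moments in Lemma \ref{lem:jump} give $\int(Q_\nu-Q_\mu)\,ds=\eta$. As the integrand is negative on a set of positive measure, $d_1(\mu,\nu)>\eta$. Only one atom of mass one was moved, so \eqref{eq:dp} would require $d_p(\mu,\nu)\leq\eta$. Thus (d) fails.
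\end{proof}


\section{Tails of free and Boolean sums}
\label{sec:tails}

To apply Theorem \ref{thm:matrix}, we compare the tail of a law with a weighted tail of its L\'evy measure. For $\mu\in\MM$ and $x>0$ put
$$
	N_\mu(x)=\int_{(x,\infty)}t^{-2}\,d\sigma_\mu(t).
$$

\begin{lemma}
\label{lem:tails}
If $\mu\in\MM$ has variance at most one, then for all $x\geq2$,
$$
	\Big(1-\frac2{x^2}\Big)^2N_\mu(x)\leq\overline\mu(x),
	\qquad
	\overline\mu(x+1)\leq\Big(1+\frac1x\Big)^2N_\mu(x).
$$
\end{lemma}

\begin{proof}
We may assume that $\sigma=\sigma_\mu$ has finite support. Indeed, approximate $\sigma$ weakly by finitely supported measures of the same mass. The corresponding laws converge weakly to $\mu$ by \eqref{eq:sigma}. The inequalities pass to the limit for all but countably many $x$, and then for all $x$ by right continuity.

Let $T$ be multiplication by $t$ on $L^2(\sigma)$, and let $\xi$ be the constant function $1$. On $\cc e\oplus L^2(\sigma)$, where $\|e\|=1$, consider the Hermitian matrix
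$$
	X=\begin{pmatrix}0&\xi^*\\ \xi&T\end{pmatrix}.
$$
By the Schur complement formula and \eqref{eq:sigma}, its spectral measure at $e$ is $\mu$. Let $P$ be the orthogonal projection onto the functions in $L^2(\sigma)$ supported in $(x,\infty)$. The function $\zeta(t)=t^{-1}1_{(x,\infty)}(t)$ satisfies $\|\zeta\|^2=N_\mu(x)$.

\emph{First inequality.} Let $e_s$ be the component of $e$ in the eigenspace of $X$ for the eigenvalue $s$. Applying $P$ to $Xe_s=se_s$ gives $(T-s)Pe_s=-\mu(\{s\})P\xi$. For $s\leq x$, the operator $T-s$ is invertible on the range of $P$. Since $Pe=0$, the vector $P\sum_{s>x}e_s=-\sum_{s\leq x}Pe_s$ is the function
$$
	g(t)=1_{(x,\infty)}(t)\int_{s\leq x}\frac{d\mu(s)}{t-s}.
$$
For $s\leq x<t$ we have $t/(t-s)\geq1+s/t$. As $\mu$ is centred with variance at most one, for $t>x$ we get
$$
	t\,g(t)\geq1-\int_{s>x}\Big(1+\frac st\Big)d\mu(s)\geq1-\frac2{x^2}.
$$
Therefore $\overline\mu(x)=\|\sum_{s>x}e_s\|^2\geq\|g\|^2\geq(1-2/x^2)^2\|\zeta\|^2$.

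\emph{Second inequality.} Let $E$ be the spectral projection of $X$ for $(x+1,\infty)$, and let $\xi_t$ be the indicator function of an atom $t$ of $\sigma$. We have $(X-t)\xi_t=\sigma(\{t\})e$. It follows that $\|E\xi_t\|\leq\sigma(\{t\})\|Ee\|$ for $t\leq x$, and also that
$$
	X(e-\zeta)=\sum_{t\leq x}\xi_t-\Big(\sum_{t>x}\frac{\sigma(\{t\})}t\Big)e.
$$
Consequently $(x+1)\|E(e-\zeta)\|\leq\|EX(e-\zeta)\|\leq\sigma(\R)\|Ee\|\leq\|Ee\|$. Hence $\|\zeta\|\geq\|E\zeta\|\geq\frac x{x+1}\|Ee\|$. Since $\|Ee\|^2=\overline\mu(x+1)$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
Let $\mu_\uplus=\mu_1\uplus\dots\uplus\mu_n$, so that $N_{\mu_\uplus}=\sum_iN_{\mu_i}$. Theorem \ref{thm:matrix}, applied to the matrices $0$ and $A$, gives $|Q_\mu-Q_{\mu_\uplus}|\leq2$. If $t>x+2$ and $|t-\hat t|\leq2$, then $\hat t>x$ and $\hat t/t\leq(x+4)/(x+2)$. Writing $N$ as an integral over quantiles, we deduce that
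$$
	N_\mu(x+2)\leq\Big(\frac{x+4}{x+2}\Big)^2\sum_iN_{\mu_i}(x),
	\qquad
	\sum_iN_{\mu_i}(x+2)\leq\Big(\frac{x+4}{x+2}\Big)^2N_\mu(x).
$$
Now apply the second inequality of Lemma \ref{lem:tails} at $x+2$ on the left-hand sides, and the first inequality at $x$ on the right-hand sides. This proves both inequalities in \eqref{eq:tails} with the factor
$$
	\left(\frac{x+3}{x+2}\cdot\frac{x+4}{x+2}\cdot\frac{x^2}{x^2-2}\right)^2.
$$
This factor is at most $(1+4/x)^2$ as soon as $x^3+2x^2-8x-8\geq0$, which holds for $x\geq3$.

For the last assertion, note that a long-tailed $\nu$ satisfies $\overline\nu(x+h)\sim\overline\nu(x)$ for every $h\in\R$. Hence neither the hypothesis nor the conclusion is affected by translating or dilating $\nu$, and we may assume that $\nu$ is centred with variance $1/n$. Then \eqref{eq:tails} gives
$$
	(1-o(1))\,n\,\overline\nu(x+3)\leq\overline{\nu^{\boxplus n}}(x)\leq(1+o(1))\,n\,\overline\nu(x-3),
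$$
and the result follows.
\end{proof}


\appendix

\section{Appendix}
\label{sec:appendix}

\subsection{Cauchy transforms and boundary values}

We have used the following classical facts. See \cite{Maa} for (C1), and \cite{Koo} for (C2) and (C3).

\begin{itemize}
\item[(C1)] An analytic function $f$ on $\cc^+$ is the Cauchy transform of a positive measure of finite mass $m$ if and only if $\im f\leq0$ and $iyf(iy)\to m$ as $y\to\infty$. The Poisson integral of this measure is $-\frac1\pi\im f$, and its integral over every horizontal line is $m$. For positive measures of a fixed mass, weak convergence is equivalent to pointwise convergence of Cauchy transforms.
\item[(C2)] Cauchy transforms of finite measures and bounded harmonic functions on $\cc^+$ have finite non-tangential limits almost everywhere. A bounded harmonic function is the Poisson extension of its boundary values. In particular, a bounded analytic function whose boundary values are almost everywhere real is constant.
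\item[(C3)] (Privalov.) An analytic function on $\cc^+$ with non-tangential limit zero on a set of positive Lebesgue measure vanishes identically.
\end{itemize}

\subsection{Quantiles and convex functions}

Let $\mu,\nu\in\MM$ have variance $v$. For $0<s<v$ we have $x<Q_\mu(s)$ if and only if $s<S_\mu(x)$. Hence $Q_\mu$ maps Lebesgue measure on $(0,v)$ to $\sigma_\mu$. The pair $(Q_\mu,Q_\nu)$ is the monotone coupling of $\sigma_\mu$ and $\sigma_\nu$, which is optimal for convex costs \cite{Vil}. Computing the area of $\{(x,s):Q_\mu(s)\leq x<Q_\nu(s)\}$ in two ways gives
\begin{equation}
\label{eq:area}
	\int_\R(S_\nu-S_\mu)_+\,dx=\int_0^v(Q_\nu-Q_\mu)_+\,ds.
\end{equation}

Every convex $c\colon\R\to[0,\infty)$ can be written as
\begin{equation}
\label{eq:convexrep}
	c(x)=\inf c+\int(x-h)_+\,d\alpha(h)+\int(h-x)_+\,d\beta(h).
\end{equation}
Here $\alpha$ and $\beta$ are the Stieltjes measures of the non-decreasing functions $\max(\partial_xc,0)$ and $\min(\partial_xc,0)$. Their sum is $\partial_x^2c$, which charges every non-empty open interval when $c$ is strictly convex.


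\end{document}
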